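# A Necessary and Sufficient Condition for Local Exponential Tracking of Bounded References in Weakly Coupled Electromechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, weakly coupled electromechanical systems and bounded feasible references whose input and input derivative are bounded. We ask when such a reference can be tracked stably, with a position error that is proportional to the initial error and decays exponentially. Locally, this is possible if and only if the adjoint equation, along the reference and the limits of its time shifts, has no nonzero bounded solution obeying a semidefinite constraint. The same equation gives the supremum of the achievable rates. Every smaller positive rate is attained by a continuous, time-dependent static feedback. No mechanical damping, convexity, or affine coupling is assumed, and the linearization need not be stabilizable. If the coupling is sign-indefinite and the configuration space is diffeomorphic to a Euclidean space, tracking is global and the rate is arbitrary. An example shows that the Hölder exponents in our momentum, electrical, and input bounds are sharp.

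*Keywords:* Electromechanical systems, Port-Hamiltonian systems, Trajectory tracking, Time-varying feedback, Convergence rate.

## 1 Introduction

In electrostatic actuators and magnetic suspensions, the input acts on charges or fluxes, and the mechanical force is a quadratic function of these variables. Such devices are called weakly coupled electromechanical (EM) systems. Their force is often one-sided and vanishes to first order when the device is unpowered. Its linearization spans no more directions than there are electrical ports.

Energy-based tracking of port-Hamiltonian (pH) systems relies largely on the contraction criterion of Yaghmaei and Yazdanpanah [17]. Javanmardi, Borja, Yazdanpanah, and Scherpen [6, Theorems 2 and 3] use it to obtain static, exponentially tracking controllers for two classes of EM systems. The first class is fully damped and has an energy that is uniformly convex in the mechanical variables. The second has a coupling energy that is affine in the position. Both designs also need a uniformly convex shaped energy that passes a spectral test. The underlying criterion is improved in [1], and Shima and Bullo [13] show that the improved version is exact for a constant metric common to all energies with given curvature bounds. Jia et al. [7] give a local design for affine coupling with an invertible force map. Contraction metrics are applied to microactuators in [18]. When their gains are bounded, all these controllers are Lipschitz in the tracking error, so the linearization limits what they can achieve (see Proposition 2).

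Several ways of going beyond the linearization are known. Brammer [2] and Smirnov [14] give eigenvector tests for time-invariant systems with inputs in a cone. Oscillating feedback stabilizes equilibria of driftless systems [11] and of certain systems with quadratic terms [4]. Alternating currents enlarge the set of mean forces in electromagnetic formation flight [15].

Two further difficulties arise in EM tracking. The reference varies with time, so the rank of the linearized force may change. Moreover, the cone-valued input is not directly available. Correcting an error of size $\epsilon$ may require an electrical oscillation of size $\sqrt\epsilon$, whose first-order force is much larger than the error, and a static controller must distinguish the two without memory.

The contributions of this paper are the following.

- For the whole model class of [6], with smooth data and references satisfying Assumption 1, we characterize local exponential trackability in the sense of Definition 1 and determine the supremal rate. Continuous static feedback attains every smaller positive rate (Theorem 1).
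- For set-points, the condition reduces to an eigenvector test (Proposition 1).
- For sign-indefinite coupling on a configuration space diffeomorphic to $\mathbb R^n$, tracking is global at any rate (Theorem 2). In this way $m$ ports can control up to $m(m+1)/2-1$ degrees of freedom.
- Lipschitz feedback cannot give these results, and the exponents in our error bounds are sharp for the class (Propositions 2 and 3).

Compared with [6], the structural hypotheses and the spectral test are replaced by a single condition that is also necessary. This has a cost. Our feedback is only continuous, oscillates increasingly fast as the error vanishes, and does not preserve the pH structure.

The proofs adapt known tools: limits of time shifts [8], duality of convex Lyapunov functions [5], weighted Gramians [9], weak observability inequalities [16], implicit Lyapunov functions [10], and periodic uniting of controllers [12].

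Section 2 collects auxiliary facts and Section 3 states the problem. Sections 4 and 5 treat regulation and tracking. Section 6 establishes performance limits, Section 7 gives applications, and Section 8 concludes.

*Notation.* The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the essential supremum over time. A symmetric matrix splits as $\Lambda=\Lambda_+-\Lambda_-$, with $\Lambda_\pm\succeq0$ and $\Lambda_+\Lambda_-=0$. Gradients do not include the time variable, and $D^+$ is the upper right Dini derivative. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Two classical facts

Landau's inequality states that a function $f$ on a half-line, with locally absolutely continuous derivative and with $f$ and $\ddot f$ bounded, satisfies
$$\|\dot f\|^2\le4\|f\|\,\|\ddot f\|.\tag{1}$$

If a function is strongly convex and has a Lipschitz gradient, so does its convex conjugate, with reciprocal constants. The two gradients are mutually inverse.

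### 2.2 Oscillating signals

Let $\mathsf c(\theta)=\sqrt2(\cos\theta,\cos2\theta,\dots,\cos m\theta)^\top$. Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(s-j)^2=1$. For $\omega>0$, put
$$c_0(t,\omega)=\sum_{j\in\mathbb Z}\chi(\log_{m+1}\omega-j)\,\mathsf c\big((m+1)^jt\big).$$
At most two consecutive terms are nonzero, and the frequencies $k(m+1)^j$, $1\le k\le m$, are distinct. Hence $c_0$ and $c_0c_0^\top-I$ have zero time average, and all their frequencies are comparable with $\omega$.

Define $c_{-1},c_1,c_2,\Gamma$, all with zero time average, by
$$\partial_tc_i=\omega c_{i-1}\quad(i=0,1,2),\qquad \partial_t\Gamma=\omega(c_0c_0^\top-I).\tag{2}$$
The phases do not depend on $\omega$. Therefore $c_i$, $\Gamma$, $\omega\partial_\omega c_i$, and $\omega\partial_\omega\Gamma$ are bounded uniformly in $(t,\omega)$.

### 2.3 A chain of three integrators

For $E=(E_1,E_2,E_3)\in\mathbb R^{3m}$, define
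$$\begin{aligned}W(E)&=|E_1+2E_2+E_3|^2+|E_2+E_3|^2+|E_3|^2,\\ \phi(E)&=-\tfrac12(E_1+3E_2+3E_3).\end{aligned}\tag{3}$$

**Lemma 1.** *Let $0<\kappa\le\frac14$ and $\Xi=\operatorname{diag}\big((\frac32-2\kappa)I,(1-\kappa)I,\frac12I\big)$. Then, for some constant $C_W$,*
$$\nabla W^\top\big(E_2,E_3,\phi(E)\big)=-W,\qquad \tfrac12W\le\nabla W^\top\Xi E\le C_WW.\tag{4}$$

**Proof.** Let $F_1,F_2,F_3$ be the three vectors squared in (3). Then $\phi=-\frac12(F_1+F_2+F_3)$. Along $\dot E=(E_2,E_3,\phi)$ we have $\dot F=(F_2+F_3+\phi,\,F_3+\phi,\,\phi)$, which gives the identity.

Write $\Xi=\frac12I+(\frac12-\kappa)\Xi_0$, where $\Xi_0=\operatorname{diag}(2I,I,0)$. The quadratic form $\nabla W^\top\Xi_0E+W$ has the matrix
$$\begin{bmatrix}5&8&3\\8&15&6\\3&6&3\end{bmatrix}\otimes I.$$
The leading minors of the first factor are $5,11,6$, so the form is positive definite. Thus $\nabla W^\top\Xi E\ge W-(\frac12-\kappa)W\ge\frac12W$. The upper bound holds because $W$ is positive definite. $\square$

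## 3 Modeling and Problem Formulation

Let $q\in\mathcal O$ be the position, where $\mathcal O\subseteq\mathbb R^n$ is open. Let $p\in\mathbb R^n$ be the momentum, $x\in\mathbb R^m$ the electrical state, and $\eta=(q,p,x)$. The model of [6] is
$$\begin{aligned}\dot q&=\nabla_p\mathcal H,\qquad \dot p=-\nabla_q\mathcal H-R_{\tt m}\nabla_p\mathcal H,\\ \dot x&=(J_{\tt e}-R_{\tt e})\Psi(q)x+G_{\tt e}u,\\ \mathcal H&=\tfrac12p^\top M^{-1}(q)p+V(q)+\tfrac12x^\top\Psi(q)x.\end{aligned}\tag{5}$$
The maps $M\succ0$, $\Psi\succ0$, and $V$ are smooth. The other matrices are constant, with $R_{\tt m},R_{\tt e}\succeq0$, $J_{\tt e}=-J_{\tt e}^\top$, and $G_{\tt e}$ invertible.

**Assumption 1.** The reference $\eta^\star=(q^\star,p^\star,x^\star)$ solves (5) on $[0,\infty)$ and stays in a compact subset of $\mathcal O\times\mathbb R^{n+m}$. Its input $u^\star$ is $C^1$, and $u^\star$ and $\dot u^\star$ are bounded.

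This assumption is in force throughout. Write $\tilde\eta=\eta-\eta^\star=(\xi,z)$, where $\xi=(\tilde q,\tilde p)$ and $z=x-x^\star$.

**Definition 1.** The reference is *trackable with rate* $\lambda>0$ if there are $C,\epsilon_0>0$ and a function $\beta$, with $\beta(\epsilon)\to0$ as $\epsilon\to0$, that have the following property. For every $t_0\ge0$ and every initial state with $\epsilon=|\tilde\eta(t_0)|\le\epsilon_0$, some locally integrable input yields
$$|\tilde q(t)|\le C\epsilon e^{-\lambda(t-t_0)},\qquad|\tilde\eta(t)|\le\beta(\epsilon)\qquad(t\ge t_0).\tag{6}$$

The input may be generated in any way. In particular, (6) holds whenever a static or dynamic controller makes $\eta^\star$ uniformly locally exponentially stable.

### 3.1 Error dynamics

For a symmetric $m\times m$ matrix $S$ and $w\in\mathbb R^n$, define
$$\mathcal F_i(q)[S]=-\tfrac12\operatorname{tr}\big(\partial_{q_i}\Psi(q)\,S\big),\qquad \Lambda(q,w)=-\tfrac12\sum_iw_i\,\partial_{q_i}\Psi(q).\tag{7}$$
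The electrical force is $\mathcal F(q)[xx^\top]$, and $w^\top\mathcal F(q)[S]=\operatorname{tr}(\Lambda(q,w)S)$. Thus $x^\top\Lambda(q,w)x$ is the virtual work of this force along $w$.

We use the new input $v$ given by
$$u=u^\star+G_{\tt e}^{-1}\big\{v-(J_{\tt e}-R_{\tt e})\big(\Psi(q)x-\Psi(q^\star)x^\star\big)\big\}.\tag{8}$$
Let $\mathcal A(\eta)$ be the Jacobian of $(\dot q,\dot p)$ with respect to $(q,p)$, and put
$$A(t)=\mathcal A(\eta^\star(t)),\quad \mathcal Q(t)[S]=\big(0,\mathcal F(q^\star(t))[S]\big),\quad B(t)z=\mathcal Q(t)[x^\star z^\top+zx^{\star\top}].$$
These coefficients are $C^2$ in $t$ and are bounded together with two derivatives. Since the force is quadratic in $x$,
$$\dot\xi=A\xi+Bz+\mathcal Q[zz^\top]+\Delta,\qquad\dot z=v,\qquad|\Delta|\le C\big(|\xi|^2+|\tilde q||z|\big)\tag{9}$$
for small $\tilde\eta$, uniformly in $t$. For $\psi=(\psi_q,\psi_p)\in\mathbb R^{2n}$ and $\Lambda=\Lambda(q^\star,\psi_p)$,
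$$B^\top\psi=2\Lambda x^\star,\qquad\psi^\top\mathcal Q[S]=\operatorname{tr}(\Lambda S).\tag{10}$$

### 3.2 Obstructions

Let $\mathcal K$ be the closure of $\{\eta^\star(s+\cdot):s\ge0\}$ under locally uniform convergence on $[0,\infty)$. It is invariant under forward shifts and is compact by the Arzelà–Ascoli theorem. For a constant or periodic reference, it consists of the shifts alone.

**Definition 2.** An *obstruction* is a pair $(\bar\eta,\psi)$, where $\bar\eta=(\bar q,\bar p,\bar x)\in\mathcal K$ and $\psi$ is a nonzero solution of the adjoint equation
$$\dot\psi=-\mathcal A(\bar\eta(t))^\top\psi\tag{11}$$
that satisfies, for all $t\ge0$,
$$\Lambda(\bar q,\psi_p)\,\bar x=0,\qquad\Lambda(\bar q,\psi_p)\succeq0.\tag{12}$$
With the convention $\inf\emptyset=+\infty$, set
$$\lambda^\star=\inf_{\text{obstructions}}\ \limsup_{t\to\infty}\frac1t\ln|\psi(t)|.\tag{13}$$

Physically, (12) says that the reference already minimizes the virtual work along $\psi_p$. No change of the electrical state can then push against this direction.

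The pairs satisfying (11) with $|\psi(0)|=1$ form a compact set, and (12) is preserved under limits. We use these two facts repeatedly.

## 4 Set-point Regulation

For a constant reference $\eta_{\tt d}=(q_{\tt d},0,x_{\tt d})$, the number $\lambda^\star$ can be read from the mechanical modes
$$\big(s^2M(q_{\tt d})+sR_{\tt m}+\nabla_q^2\mathcal H(\eta_{\tt d})\big)w=0,\qquad s\in\mathbb C,\quad w\in\mathbb C^n\setminus\{0\}.\tag{14}$$
Call $s$ *blocked* if (14) has a solution $w$ for which one of the following holds:

- (a) $\Lambda(q_{\tt d},w)=0$;
- (b) $s$ and $w$ are real, $\Lambda(q_{\tt d},w)\succeq0$, and $\Lambda(q_{\tt d},w)x_{\tt d}=0$.

**Proposition 1.** *For a constant reference, $\lambda^\star=\inf\{-\operatorname{Re}s:s\text{ is blocked}\}$.*

**Proof.** Equation (11) is equivalent to $M\ddot\psi_p-R_{\tt m}\dot\psi_p+\nabla_q^2\mathcal H\,\psi_p=0$. If $s$ is blocked, the real or the imaginary part of $\psi_p=e^{-st}w$ gives an obstruction with growth exponent at most $-\operatorname{Re}s$.

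Conversely, suppose that some obstruction has growth exponent $\sigma$. Let $\mathcal C$ consist of $0$ and the initial values of all obstructions with exponent at most $\sigma$. It is the intersection of a closed convex cone with a spectral subspace of $A^\top$, and it is invariant under $e^{-A^\top t}$ for $t\ge0$.

If $\mathcal C$ contains a line, then $\mathcal C\cap(-\mathcal C)$ is a nonzero invariant subspace on which $\Lambda(q_{\tt d},\psi_p)=0$. An eigenvector of $A^\top$ in its complexification gives a mode of type (a).

Otherwise, $\mathcal C$ has a compact convex base. By Brouwer's theorem, this base contains an eigenvector of $e^{-A^\top/k}$ for each integer $k\ge1$. Since $k(I-e^{-A^\top/k})\to A^\top$, a limit point of these vectors is a real eigenvector of $A^\top$ in $\mathcal C$. It gives a mode of type (b).

In both cases $-\operatorname{Re}s\le\sigma$. $\square$

**Remark 1.** By Theorem 1 below, a set-point is trackable with some positive rate exactly when all blocked eigenvalues lie in the open left half-plane. The test has the same form as those in [2,14]. The Hautus test for the linearization is more demanding, because it counts every mode with $\Lambda(q_{\tt d},w)x_{\tt d}=0$.

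## 5 Tracking Control Design

### 5.1 A Lyapunov function for the averaged system

We first consider (9) with $\Delta=0$, replacing $z$ and $zz^\top$ by independent inputs $a\in\mathbb R^m$ and $S\succeq0$. Define
$$g(t,\psi)=|B(t)^\top\psi|^2+|\Lambda(q^\star(t),\psi_p)_-|^2.$$
The quantity $|\Lambda_-|^2$ is the squared distance from $\Lambda$ to the positive semidefinite cone. Hence $g$ is $C^1$, and it is convex in $\psi$ with a Lipschitz gradient. It vanishes exactly when (12) holds along $\eta^\star$.

**Lemma 2.** *Let $0<\lambda_1<\lambda^\star$. There are $T,\gamma>0$ such that every solution of $\dot\psi=-A^\top\psi$ satisfies, for all $t\ge0$,*
$$|\psi(t)|^2\le e^{-2\lambda_1T}|\psi(t+T)|^2+\gamma\int_0^Te^{-2\lambda_1s}g\big(t+s,\psi(t+s)\big)\,ds.\tag{15}$$

**Proof.** Suppose not. Fix an integer $T=k$, let $\gamma\to\infty$, and take a limit of normalized counterexamples. This gives a solution $\psi_k$ of (11), along some element of $\mathcal K$, that satisfies (12) on $[0,k]$, with $|\psi_k(0)|=1$ and $|\psi_k(k)|\le e^{\lambda_1k}$.

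Choose $\lambda_2\in(\lambda_1,\lambda^\star)$. The functions $\ln|\psi_k(t)|-\lambda_2t$ have a common Lipschitz constant. They vanish at $0$ and are at most $-(\lambda_2-\lambda_1)k$ at $k$. If $s_k$ is a maximum point on $[0,k]$, it follows that $k-s_k\to\infty$.

Shift time by $s_k$, normalize, and pass to a limit. The result is an obstruction with $|\psi(t)|\le e^{\lambda_2t}$, which contradicts $\lambda_2<\lambda^\star$. $\square$

**Lemma 3.** *Let $0<\lambda_1<\lambda^\star$. There are a $C^1$ function $U_0(t,Z)$ and maps $a(t,Z)\in\mathbb R^m$ and $S(t,Z)\succeq0$, defined on $[0,\infty)\times\mathbb R^{2n}$, such that:*

*(i) $U_0(t,\cdot)$ is strongly convex uniformly in $t$, with $c|Z|^2\le U_0\le C|Z|^2$ and $Z^\top\nabla U_0=2U_0$;*

*(ii) $\partial_tU_0$, $\nabla U_0$, $a$, and $S$ are bounded and Lipschitz on the product of $[0,\infty)$ with any ball;*

*(iii) the following inequality holds:*
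$$\partial_tU_0+\nabla U_0^\top\big(AZ+Ba+\mathcal Q[S]\big)\le-2\lambda_1U_0.\tag{16}$$

**Proof.** Let $\psi(\cdot)$ solve $\dot\psi=-A^\top\psi$ with value $\psi$ at time $t$. Put
$$\mathcal G(t,\psi)=\frac12\int_0^Te^{-2\lambda_1s}\Big\{|\psi(t+s)|^2+\gamma(T-s)\,g\big(t+s,\psi(t+s)\big)\Big\}ds.$$
This function is $C^1$. In $\psi$, it is positively homogeneous of degree two and strongly convex, and it has a Lipschitz gradient, with constants independent of $t$. Differentiating along the adjoint equation and using (15) gives
$$\begin{aligned}\partial_t\mathcal G-\psi^\top A\nabla\mathcal G
&=2\lambda_1\mathcal G-\tfrac{\gamma T}2g(t,\psi)\\
&\quad+\tfrac12\Big\{e^{-2\lambda_1T}|\psi(t+T)|^2-|\psi|^2+\gamma\int_0^Te^{-2\lambda_1s}g\,ds\Big\}\\
&\ge2\lambda_1\mathcal G-\tfrac{\gamma T}2g(t,\psi).\end{aligned}\tag{17}$$
The definition of $\mathcal G$ and the equality in (17) show that $\nabla\mathcal G$ and $\partial_t\mathcal G$ are bounded and Lipschitz in $(t,\psi)$ for bounded $\psi$.

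Define $U_0(t,Z)=\max_\psi\{\psi^\top Z-\mathcal G(t,\psi)\}$. At the maximizer $\psi=\nabla U_0(t,Z)$ we have $Z=\nabla\mathcal G$ and $\partial_tU_0=-\partial_t\mathcal G$. By homogeneity, also $U_0=\mathcal G$. With this $\psi$, set
$$a=-\tfrac{\gamma T}2B^\top\psi,\qquad S=\tfrac{\gamma T}2\Lambda(q^\star,\psi_p)_-.$$
Claims (i) and (ii) follow from Section 2.1 and the strong monotonicity of $\nabla\mathcal G$. By (10), $\psi^\top(Ba+\mathcal Q[S])=-\frac{\gamma T}2g$. Thus (17) gives (16). $\square$

### 5.2 Local tracking for general EM systems

**Theorem 1.** *Consider (5) under Assumption 1.*

*(i) If $\eta^\star$ is trackable with rate $\lambda$, then $\lambda\le\lambda^\star$.*

*(ii) Let $0<\lambda<\lambda^\star$ and $0<\kappa\le\frac14$. There are $C,\epsilon_0>0$ and a continuous static feedback $u(t,\eta)$, defined near the reference, with the following property. Every closed-loop solution with $t_0\ge0$ and $|\tilde\eta(t_0)|\le\epsilon_0$ extends to $[t_0,\infty)$ and satisfies*
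$$|\tilde q|\le Cd,\qquad|\tilde p|\le Cd^{1-\kappa},\qquad|x-x^\star|\le Cd^{1/2},\qquad|u-u^\star|\le Cd^{\kappa},\tag{18}$$
*where $d(t)=|\tilde\eta(t_0)|e^{-\lambda(t-t_0)}$.*

*(iii) The reference is trackable with some positive rate if and only if there is no obstruction with $\psi$ bounded on $[0,\infty)$.*

**Proof of (i).** Take a solution satisfying (6) with $\epsilon>0$ small. Note that $\beta(\epsilon)\ge\epsilon$. Since $\ddot q$ is a smooth function of $\eta$, we have $|\ddot{\tilde q}|\le C\beta(\epsilon)$. By (1), $|\dot{\tilde q}|^2\le C\epsilon\beta(\epsilon)$. Moreover,
$$\tilde p=M(q^\star)\dot{\tilde q}+O(|\tilde q|).\tag{19}$$
Hence the remainder in (9) satisfies $|\Delta|\le C\epsilon\beta(\epsilon)$.

Let $(\bar\eta,\psi)$ be an obstruction with $|\psi(0)|=1$ and $\bar\eta=\lim_k\eta^\star(t_k+\cdot)$. Measure time from $t_k$, and let $\psi_k$ be the adjoint solution along $\eta^\star(t_k+\cdot)$ with $\psi_k(0)=\psi(0)$. Fix $\tau\ge1$. Then $\psi_k\to\psi$ uniformly on $[0,\tau]$.

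Apply Definition 1 at time $t_k$ to the initial error $\xi=\epsilon\psi(0)$, $z=0$. With $\Lambda_k=\Lambda(q^\star,\psi_{k,p})$, equations (9) and (10) give
$$\tfrac d{dt}\psi_k^\top\xi=2z^\top\Lambda_kx^\star+z^\top\Lambda_kz+\psi_k^\top\Delta.\tag{20}$$
Since $z$ is bounded and the limit satisfies (12),
$$\psi_k^\top\xi\ge\epsilon-C_\tau\epsilon\beta(\epsilon)-\delta_k\quad\text{on }[0,\tau],$$
where $\delta_k\to0$ as $k\to\infty$.

On the other hand, insert (19) in the integral below and integrate the term containing $\dot{\tilde q}$ by parts. Since $A$ is bounded, $|\psi_k|$ and $|\dot\psi_k|$ are at most $C|\psi_k(\tau)|$ on $[\tau-1,\tau]$. Therefore
$$\int_{\tau-1}^\tau\psi_k^\top\xi\,dt\le C|\psi_k(\tau)|\,\epsilon e^{-\lambda\tau},$$
with $C$ independent of $\tau$, $k$, and $\epsilon$.

Let $k\to\infty$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $|\psi(\tau)|\ge e^{\lambda\tau}/C$ for all $\tau\ge1$, which proves (i).

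**Proof of (ii).** We add two fictitious integrators that record the motion caused by the electrical oscillation. For the enlarged system we build a Lyapunov function with strictly convex sublevel sets. Minimizing it over the fictitious states then gives a static law.

*Step 1: Smoothing.* Fix $\lambda_1\in(\lambda,\lambda^\star)$ and apply Lemma 3. In the space of $\Theta=(Z,Y)\in\mathbb R^{2n}\times\mathbb R^{3m}$, choose closed balls $\mathbb B_0\subset\mathbb B$ centered at the origin such that, for all $t$,
$$U_0(t,Z)+W(Y)\le\tfrac12\ \text{ on }\mathbb B_0,\qquad U_0(t,Z)+W(Y)\ge3\ \text{ on }\partial\mathbb B.$$

Let $\mu>0$. Mollify $U_0$ and $S^{1/2}$ in $(t,Z)$, using a nonnegative kernel that samples only later times. By Lemma 3(ii), the first derivatives of $U_0$ and the map $S^{1/2}$ are uniformly continuous for bounded $Z$. We therefore obtain smooth maps $U\ge0$ and $\Sigma$, with bounded derivatives of every order on $[0,\infty)\times\mathbb B$, such that on this set
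$$\begin{gathered}|U-U_0|\le\mu,\qquad|Z^\top\nabla U-2U|\le\mu,\qquad\nabla^2U\succeq cI,\\ \partial_tU+\nabla U^\top\big(AZ+Ba+\mathcal Q[\Sigma\Sigma^\top]\big)\le-2\lambda_1U+\mu.\end{gathered}\tag{21}$$
The constant $c$ does not depend on $\mu$.

*Step 2: The enlarged system.* Put $B_1=AB-\dot B$ and $B_2=AB_1-\dot B_1$, both of which are bounded. For $\pi=(\pi_1,\pi_2)\in\mathbb R^{2m}$, set
$$\zeta=\xi-B\pi_1-B_1\pi_2,\qquad X=(\zeta,\pi,z).$$
If $\dot\pi_1=z-\alpha$ and $\dot\pi_2=\pi_1$, where $\alpha$ is a fictitious input, then (9) becomes
$$\dot\zeta=A\zeta+B\alpha+B_2\pi_2+\mathcal Q[zz^\top]+\Delta,\quad\dot\pi_2=\pi_1,\quad\dot\pi_1=z-\alpha,\quad\dot z=v.\tag{22}$$

Let $N\ge1$ and $0<r\le r_0\le1$. Define
$$\omega=Nr^{\kappa-1/2},\qquad Z=\frac\zeta r,\qquad Y=\frac{(\omega^2\pi_2,\ \omega\pi_1,\ z)}{N\sqrt r},\qquad E=Y-\frac{(\Sigma c_2,\ \Sigma c_1,\ \Sigma c_0)}N.$$
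Here $U$, $\Sigma$, $a$ are evaluated at $(t,Z)$, and $c_i$, $\Gamma$ at $(t,\omega)$. We choose
$$\alpha=ra,\qquad v=\omega\sqrt r\,\big\{\Sigma c_{-1}+N\phi(E)\big\},\tag{23}$$
and
$$\mathcal V(t,r,X)=U+W(E)+h,\qquad h=-\omega^{-1}\nabla U^\top\mathcal Q[\Sigma\Gamma\Sigma^\top].$$

For $\Theta\in\mathbb B$ we have $|\zeta|\le Cr$, $|\pi_1|\le Cr^{1-\kappa}$, and $|\pi_2|\le Cr^{3/2-2\kappa}/N\le Cr/N$. The position block of $B$ is zero. Consequently,
$$|\tilde q|\le Cr,\qquad|\tilde p|\le Cr^{1-\kappa},\qquad|z|\le CN\sqrt r,\qquad|v|\le C_{\mu,N}r^\kappa.\tag{24}$$
For small $r_0$ it follows that $q\in\mathcal O$ and $|\Delta|/r\le C_N\sqrt r$. Also, $1/\omega\le r^{1/4}$.

Below, $\vartheta$ stands for any quantity bounded in norm, for $t\ge0$ and $\Theta\in\mathbb B$, by
$$C\mu+C_\mu/N+C_{\mu,N}\,r^{1/4}.$$
Such quantities become as small as desired if we choose first $\mu$, then $N$, and then $r_0$.

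*Step 3: Estimates at a fixed scale.* Keep $r$ constant. Since $z/\sqrt r=\Sigma c_0+NE_3$, equations (22) and (23) give
$$\dot Z=AZ+Ba+\mathcal Q[\Sigma c_0c_0^\top\Sigma^\top]+O_{\mu,N}(|E|)+O(1/N)+O_N(\sqrt r).$$
In particular, $|\dot Z|\le C_{\mu,N}$. Next,
$$\dot Y=\big(\omega Y_2,\ \ \omega Y_3-r^\kappa a,\ \ \omega\phi(E)+\omega N^{-1}\Sigma c_{-1}\big).$$
Together with (2), these relations yield
$$\begin{aligned}\dot E&=\omega\big(E_2,E_3,\phi(E)\big)+O_{\mu,N}(1),\\ \dot h&=-\nabla U^\top\mathcal Q[\Sigma(c_0c_0^\top-I)\Sigma^\top]+O_{\mu,N}(1/\omega).\end{aligned}$$
The main term of $\dot h$ cancels the oscillating part of $\dot U$. By (4), (21), and Young's inequality,
$$\dot{\mathcal V}\le-2\lambda_1U-\omega W(E)+C_{\mu,N}|E|+\vartheta\le-2\lambda_1U-\tfrac\omega2W(E)+\vartheta.\tag{25}$$

Now keep $(t,X)$ constant and vary $r$. Then $r\partial_rZ=-Z$ and $r\partial_rY=-\Xi Y$. By Section 2.2, $r\partial_rE=-\Xi E+O_\mu(1/N)$ and $r\partial_rh=O_\mu(1/\omega)$. Hence
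$$-r\partial_r\mathcal V=2U+\nabla W(E)^\top\Xi E+\vartheta.$$
Where $\mathcal V=1$ we have $U+W(E)=1+\vartheta$. Take $r_0$ so small that $\omega/2\ge\lambda C_W+2(\lambda_1-\lambda)$. For suitable $\mu$, $N$, $r_0$, relations (4) and (25) then give
$$-r\partial_r\mathcal V\ge\tfrac13,\qquad\dot{\mathcal V}-\lambda r\partial_r\mathcal V\le-2(\lambda_1-\lambda)+\vartheta<0\qquad\text{where }\mathcal V=1.\tag{26}$$

Finally, $\mathcal V-U-W(Y)$ and its first two derivatives in $\Theta$ are $O_\mu(1/N)$. We may therefore also require that $\mathcal V$ be strictly convex in $\Theta$ on $\mathbb B$, with $\mathcal V<1$ on $\mathbb B_0$ and $\mathcal V>2$ on $\partial\mathbb B$. Fix $\mu$, $N$, $r_0$ accordingly.

*Step 4: Choosing the scale from the state.* For $X\ne0$, the norm $|\Theta|$ decreases strictly with $r$ and tends to infinity as $r\to0$.

Suppose that $\Theta\in\mathbb B$ and $\mathcal V\le1$ at $r=r_0$. The scales with $\Theta\in\mathbb B$ then form an interval $[r',r_0]$, and $\mathcal V>2$ at $r'$. By (26), $\mathcal V$ can cross the level $1$ only downwards. Thus exactly one scale $r=\hat r(t,X)$ in this interval satisfies $\mathcal V=1$. Put $\hat r=r_0$ for all other $X\ne0$, and $\hat r(t,0)=0$. The same crossing argument gives, for $0<r\le r_0$,
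$$\Theta\in\mathbb B\ \text{ and }\ \mathcal V(t,r,X)<1\quad\Longrightarrow\quad\hat r(t,X)<r.\tag{27}$$

Uniqueness of the root makes $\hat r$ continuous for $X\ne0$. Continuity at $X=0$ follows from (27) applied on $\mathbb B_0$. By the implicit function theorem, $\hat r$ is $C^1$ where $0<\hat r<r_0$. On that set, along (22) and (23) with $r=\hat r$, inequality (26) gives
$$\dot{\hat r}=\frac{\dot{\mathcal V}}{-\partial_r\mathcal V}\le-\lambda\hat r.\tag{28}$$

*Step 5: Removing the fictitious states.* Define
$$\varrho(t,\xi,z)=\min_\pi\ \hat r\big(t,\ \xi-B\pi_1-B_1\pi_2,\ \pi,\ z\big).$$
Since $\hat r=r_0$ when $\pi$ lies outside a fixed ball, the minimum exists and $\varrho$ is continuous.

Where $\varrho<r_0$, the minimizer is unique. This is clear if $\varrho=0$. If $0<\varrho<r_0$, fix $r=\varrho$ and note that $\Theta$ is an injective affine function of $\pi$. The midpoint of two distinct minimizers would have $\mathcal V<1$ by strict convexity. By (27), it would give a value smaller than $\varrho$, which is impossible. Being unique and bounded, the minimizer $\pi^\circ(t,\xi,z)$ is continuous.

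On $\{0<\varrho<r_0\}$, let $v_1(t,\xi,z)$ be the value of $v$ in (23) for $\pi=\pi^\circ$ and $r=\varrho$. Put $v_1=0$ at $\tilde\eta=0$. By (24), $v_1$ is continuous. The controller is (8) with $v=v_1$.

Consider a $C^1$ solution of (9) and an instant $t$ at which $0<\varrho<r_0$ and $v=v_1$. Choose an affine curve $\pi(s)$ with $\pi(t)=\pi^\circ$ and with the velocity prescribed at time $t$ by (22) and (23). Along the resulting curve $X(s)$ we have $\varrho\le\hat r$, with equality at $s=t$. Hence (28) implies
$$D^+\varrho\le-\lambda\varrho.\tag{29}$$

Closed-loop solutions exist by Peano's theorem. By (29), each one starting in $\{\varrho<r_0\}$ satisfies $\varrho(t)\le\varrho(t_0)e^{-\lambda(t-t_0)}$. By (24), it is bounded and extends to all $t\ge t_0$.

Taking $\pi=0$ and applying (27) on $\mathbb B_0$ gives $\varrho\le C(|\xi|+|z|^2)$. Thus $\varrho(t)\le Cd(t)$ for small initial errors, and (18) follows from (24) and (8).

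**Proof of (iii).** By (i) and (ii), some positive rate is achievable exactly when $\lambda^\star>0$. A bounded obstruction gives $\lambda^\star\le0$.

Conversely, suppose that $\lambda^\star\le0$. For each $k\ge1$ there is an obstruction with $e^{-t/k}|\psi(t)|\to0$. Shift it to a maximum point of this function and normalize, so that $|\psi(0)|=1$ and $|\psi(t)|\le e^{t/k}$. A limit as $k\to\infty$ is a bounded obstruction. $\square$

**Remark 2.** Suppose that Assumption 1 holds and that Theorem 2 or 3 of [6] applies on a tube of fixed radius around the reference. The reference is then uniformly exponentially stable under the controller of [6], so $\lambda^\star>0$ by part (i). Theorem 1 therefore covers these cases, and no choice of shaped energy or coupled damping gives a rate above $\lambda^\star$.

### 5.3 Global tracking for EM systems with sign-indefinite coupling

**Assumption 2.** The set $\mathcal O$ is diffeomorphic to $\mathbb R^n$. For every $q\in\mathcal O$ and $w\in\mathbb R^n\setminus\{0\}$, the matrix $\Lambda(q,w)$ has both a positive and a negative eigenvalue.

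The first condition holds for every nonempty convex open set. The second says that the electrical force can do work of either sign along every displacement. Neither involves $M$, $V$, or the damping.

**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda>0$ and $0<\kappa\le\frac14$. There is a continuous static feedback on $[0,\infty)\times\mathcal O\times\mathbb R^{n+m}$ under which every solution extends to $[t_0,\infty)$, keeps $q$ in $\mathcal O$, and satisfies (18). The constant $C$ is uniform for $t_0\ge0$ and for initial states in any compact subset of $\mathcal O\times\mathbb R^{n+m}$.*

**Proof.** An obstruction would have $\psi_p\equiv0$. Then (11) gives $M^{-1}\psi_q=0$, so $\psi=0$. Hence $\lambda^\star=\infty$, and the proof of Theorem 1 provides $\varrho$ and $v_1$ for the given $\lambda$ and $\kappa$. We construct a second law for large errors and then unite the two.

*Step 1: Force allocation.* The image of $\{S\succ0\}$ under $\mathcal F(q)$ is a convex cone. If it lay in a half-space $\{F:w^\top F\ge0\}$ with $w\neq0$, we would have $\Lambda(q,w)\succeq0$. It is therefore all of $\mathbb R^n$.

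Thus $\mathcal F(q)$ has a smooth right inverse $\mathcal F^\dagger(q)$, and its kernel contains a positive definite matrix. Projecting this matrix onto nearby kernels, using a partition of unity, and rescaling, we obtain a smooth $S_0(q)\succeq I$ with $\mathcal F(q)[S_0(q)]=0$.

Let $\varphi:\mathcal O\to\mathbb R^n$ be a diffeomorphism. Put $e_1=\varphi(q)-\varphi(q^\star)$ and $e_2=e_1+\dot e_1$. At each time, $e=(e_1,e_2)\in\mathbb R^{2n}$ is a global coordinate for $(q,p)$, and
$$\dot e=f_1(\eta^\star,e)+f_2(\eta^\star,e)z+\big(0,\ \varphi'M^{-1}\mathcal F(q)[zz^\top]\big).$$
The maps $f_1,f_2$ are smooth, $f_1(\eta^\star,0)=0$, and the first block of $f_1$ is $e_2-e_1$. Hence there is a smooth $F(\eta^\star,e)$, vanishing at $e=0$, such that
$$f_1+(0,\varphi'M^{-1}F)=(e_2-e_1,\ -e_1-e_2).$$

For $0<\delta\le1$, define
$$\Sigma_\delta=\Big(\mathcal F^\dagger F+\sqrt{|\mathcal F^\dagger F|^2+\delta^2}\,S_0\Big)^{1/2},\qquad z_{\tt d}=\Sigma_\delta\sum_{j\ge0}\chi(|e|^2-j)\,\mathsf c(\omega_jt),$$
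where the positive frequencies satisfy $\omega_{j+1}\ge(m+1)\omega_j$. The matrix $\Sigma_\delta$ is smooth, and $\mathcal F[\Sigma_\delta^2]=F$. For $|e|\le1$,
$$|z_{\tt d}|^2\le C(|e|+\delta),\tag{30}$$
with $C$ independent of $\delta$ and of the frequencies.

*Step 2: A law for large errors.* When $z=z_{\tt d}$, expanding the products of cosines gives
$$\tfrac d{dt}|e|^2=-2|e|^2+\sum_{j,l}g_{jl}(\eta^\star,e)\cos(\nu_{jl}t),\qquad\nu_{jl}\ge\omega_j.$$
There are finitely many $l$ for each $j$. Each $g_{jl}$ is smooth, does not depend on the frequencies, and vanishes unless $j-1\le|e|^2\le j+1$. Its derivative along the dynamics with $z=z_{\tt d}$ is bounded independently of the frequencies.

Put $h_1=-\sum_{j,l}g_{jl}\sin(\nu_{jl}t)/\nu_{jl}$. Choose the $\omega_j$ successively so large that
$$\sum_{j,l}\frac{\sup|g_{jl}|+\sup|\dot g_{jl}|}{\omega_j}\le\delta.$$
Then $W_1=|e|^2+h_1+\delta$ satisfies $|e|^2\le W_1\le|e|^2+2\delta$. When $z=z_{\tt d}$, it also satisfies $\dot W_1\le-2W_1+5\delta$.

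Write $\dot e=\dot e|_{z=z_{\tt d}}+P(t,e,z)(z-z_{\tt d})$, with $P$ continuous, and set
$$\mathcal W=W_1+|z-z_{\tt d}|^2,\qquad v_2=\dot z_{\tt d}-(z-z_{\tt d})-\tfrac12P^\top\nabla_eW_1.$$
Here $\dot z_{\tt d}$ is computed along (5) and is a continuous function of $(t,\eta)$. Under $v=v_2$ we obtain $\dot{\mathcal W}\le-2\mathcal W+5\delta$. In particular,
$$\dot{\mathcal W}\le-\mathcal W\quad\text{where }\mathcal W\ge5\delta.\tag{31}$$
Each sublevel set of $\mathcal W$ lies in a compact subset of the state space that is independent of $t$. On it, $v_2$ and the first derivatives of $\mathcal W$ are bounded.

*Step 3: Uniting the laws.* We alternate periodically between the two laws, in the spirit of [12]. By (30), $\mathcal W\le C_0\delta$ on the reference, for some $C_0\ge5$ independent of $\delta$. Put $b_1=2C_0\delta$ and $r_1=r_0/2$.

Again by (30), the set $\{\mathcal W\le2b_1\}$ shrinks uniformly to the reference as $\delta\to0$. We can thus choose $\delta$, and then $r_2\in(0,r_1)$ and $b_2>2b_1$, so that for all $t$
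$$\{\mathcal W\le2b_1\}\subset\{\varrho\le r_1/2\},\quad\{\varrho\le r_2\}\subset\{\mathcal W<b_1\},\quad\{\varrho\le r_1\}\subset\{\mathcal W<b_2\}.$$
For a continuous function $\ell(t)\in[r_2,r_1]$, use the continuous feedback
$$v=\theta v_1+(1-\theta)v_2,\qquad\theta=\max\big\{0,\min\{1,\,2-2\varrho/\ell(t)\}\big\}.$$

By (31), every solution extends to all later times, enters $\{\mathcal W\le b_2\}$, and stays there. On that set, $\dot{\mathcal W}\le C_1$ for some $C_1>0$ independent of $\ell$. By (29), the set $\{\varrho\le r_2/2\}$ is forward invariant, and $v=v_1$ on it.

Let $\ell$ be periodic, with the four stages below. Consider a solution with $\mathcal W\le b_2$ at the start of a period.

1. Keep $\ell=r_2$ for a time $\ln(b_2/b_1)$. By (31), $\mathcal W\le b_1$ at the end.
2. Raise $\ell$ to $r_1$ within a time $b_1/C_1$. At the end, $\mathcal W\le2b_1$, and so $\varrho\le r_1/2$.
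3. Keep $\ell=r_1$ for a time $\lambda^{-1}\ln(r_1/r_2)$. By (29), $\varrho\le r_2/2$ at the end.
4. Lower $\ell$ to $r_2$.

Solutions starting in a compact set therefore reach $\{\varrho\le r_2/2\}$ within a uniform time, with uniformly bounded states and inputs. From then on, the estimates of Theorem 1 apply. For solutions starting outside $\{\varrho\le r_2/2\}$, the initial error is bounded below by a positive constant. The transient is thus absorbed into the constant $C$ in (18). $\square$

**Remark 3.** Indefiniteness is necessary for a result that holds for all potentials and references. If $\Lambda(q_{\tt d},w)$ is semidefinite for some $w\ne0$ and $V$ is constant, then $s=0$ is blocked at $(q_{\tt d},0,0)$. This set-point is then not trackable with any positive rate.

## 6 Performance Assessment

Let $\lambda_{\tt lin}$ be defined as in (13), but without the condition $\Lambda\succeq0$ in (12). It depends only on the linearization, and $\lambda_{\tt lin}\le\lambda^\star$. The next proposition is the familiar limitation of Lipschitz feedback, stated in this notation.

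**Proposition 2.** *If the inputs in Definition 1 satisfy $|u-u^\star|\le L|\tilde\eta|$ for a constant $L$, then $\lambda\le\lambda_{\tt lin}$.*

**Proof.** Gronwall's inequality gives $|z|\le C_\tau\epsilon$ on $[0,\tau]$. The term $z^\top\Lambda_kz$ in (20) is then $O(\epsilon^2)$. The proof of Theorem 1(i) therefore applies without the sign condition. $\square$

The gap between the two rates can be infinite, and the fractional powers in (18) cannot be avoided. To see this, take $n=m=2$, $M=G_{\tt e}=I$, $R_{\tt m}=R_{\tt e}=J_{\tt e}=0$, and, near $q=0$,
$$V=\tfrac12q_2^2,\qquad\Psi(q)=\begin{bmatrix}1&-q_1\\-q_1&1-2q_2\end{bmatrix}.$$
The equations of motion are
$$\ddot q_1=x_1x_2,\qquad\ddot q_2+q_2=x_2^2,\qquad\dot x=u.\tag{32}$$

**Proposition 3.** *For (32) and the set-point $q_{\tt d}=0$, $x_{\tt d}=(1,0)$, we have $\lambda^\star=\infty$ and $\lambda_{\tt lin}\le0$. Moreover, any solutions that satisfy (6) and start from $\tilde q=(0,\epsilon)$, $\tilde p=z=0$ obey, for small $\epsilon>0$,*
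$$\|z\|\ge c\,\epsilon^{1/2},\qquad\|\tilde p\|\,\|u\|\ge c\,\epsilon,\qquad\|u\|\ge c\,\epsilon^{1/4},$$
*where $c>0$ does not depend on $\epsilon$.*

**Proof.** Here
$$\Lambda(q,w)=\begin{bmatrix}0&w_1/2\\w_1/2&w_2\end{bmatrix}.$$
The modes (14) are $s=0$ with $w=(1,0)$, and $s=\pm i$ with $w=(0,1)$. For the first, $\Lambda$ is indefinite. For the others, $s$ is not real and $\Lambda\ne0$. No eigenvalue is blocked, so $\lambda^\star=\infty$. The modes $s=\pm i$ satisfy $\Lambda x_{\tt d}=0$, so $\lambda_{\tt lin}\le0$.

Take $t_0=0$, and fix a multiple $\tau$ of $2\pi$ with $Ce^{-\lambda\tau}\le\frac12$, where $C$ is the constant in (6). Since
$$q_2(\tau)=\epsilon+\int_0^\tau\sin(\tau-s)\,x_2(s)^2\,ds,$$
we get $\|x_2\|^2\ge\epsilon/(2\tau)$. This is the first bound.

For small $\epsilon$ we have $x_1\ge\frac12$ and $|x|\le2$. Hence $\|\ddot q_1\|\ge c\sqrt\epsilon$ and $\|q_1^{(3)}\|\le2\|u\|$. We may assume $\|u\|<\infty$. Applying (1) to $\dot q_1$ and to $q_1$ gives
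$$\|\ddot q_1\|^2\le8\|\dot q_1\|\,\|u\|,\qquad\|\ddot q_1\|^3\le256\|q_1\|\,\|u\|^2.$$
The other two bounds follow, because $\|q_1\|\le C\epsilon$. $\square$

Thus, for the class (5), the exponent $\frac12$ in (18) cannot be increased. The momentum and input exponents cannot sum to more than one, and $\kappa$ cannot exceed $\frac14$.

## 7 Applications

The first two examples have $n=m=1$, constant $M$, and $\Psi'\ne0$. In this case the zeros of $\psi_p$ are isolated for every nonzero solution of (11). Hence (12) forces $\bar x\equiv0$.

### 7.1 Micro-electromechanical optical switch

The switch studied in [6] has $V=\frac12a_1q^2+\frac14a_2q^4$ and $\Psi=1/(k_1(q+k_0))$ on $q>-k_0$, with positive constants. Along an unpowered motion, the adjoint equation is
$$M\ddot\psi_p-R_{\tt m}\dot\psi_p+(a_1+3a_2\bar q^2)\psi_p=0.$$
Suppose that $R_{\tt m}^2<4Ma_1$. Sturm's comparison theorem, applied to $e^{-R_{\tt m}t/(2M)}\psi_p$, shows that every nonzero solution changes sign. This violates (12), so $\lambda^\star=\infty$ for every reference satisfying Assumption 1.

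The values in [6], namely $M=2.35\times10^{-9}$, $a_1=0.46$, and $R_{\tt m}=5.5\times10^{-7}$, satisfy the inequality. At the unpowered rest position, Proposition 2 limits Lipschitz feedback to the rate $R_{\tt m}/(2M)\approx117$. Theorem 1 gives any rate there, even if $R_{\tt m}=0$.

### 7.2 Magnetic levitation system

Here $V=bq$ and $\Psi=(k_0-q)/k_1$ on $q<k_0$, with positive constants. Unpowered motions are unbounded, so $\mathcal K$ contains no element with $\bar x\equiv0$. Therefore $\lambda^\star=\lambda_{\tt lin}=\infty$ for every reference satisfying Assumption 1. This includes references with intervals of free fall, which the condition $M\ddot q^\star+b>0$ of [6] excludes.

### 7.3 More degrees of freedom than ports

Let $m\ge2$ and $n=m(m+1)/2-1$. Let $\Psi_1,\dots,\Psi_n$ be a basis of the symmetric $m\times m$ matrices with zero trace. Take $\Psi(q)=I+\sum_iq_i\Psi_i$ on the convex set $\mathcal O=\{q:\Psi(q)\succ0\}$.

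For $w\ne0$, the matrix $\Lambda(q,w)$ is nonzero and has zero trace, so Assumption 2 holds. Theorem 2 then applies for every $M$, $V$, and $R_{\tt m}$. For example, three ports give global tracking for five degrees of freedom. No larger $n$ is compatible with Assumption 2, because $w\mapsto\Lambda(q,w)$ must be injective and its range cannot contain $I$.

If $V$ is constant, every unpowered set-point has $\lambda_{\tt lin}\le0$. By Proposition 2, no controller that is Lipschitz in the error stabilizes it exponentially.

## 8 Concluding Remarks

For smooth, weakly coupled EM systems and references satisfying Assumption 1, the adjoint equation with the constraint (12) decides local exponential trackability and determines the supremal rate. Continuous static feedback approaches this rate, so controller memory cannot increase the supremum. Under Assumption 2, tracking is global and the rate is arbitrary.

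The necessity result concerns Definition 1, in which the position error is proportional to the initial error. It does not exclude weaker forms of convergence. We have not determined whether a finite $\lambda^\star$ is itself attained, and we have not studied measurement noise or limited actuator bandwidth.
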